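# Approximate Counting and Sampling of $m\times n$ Contingency Tables in Polylogarithmic Depth and Quasi-Polynomial Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give parallel algorithms for $m\times n$ contingency tables with arbitrary row and column sums written in binary. For an input of size $L$, a deterministic algorithm finds the number of tables within a factor $1\pm\varepsilon$, and a randomized algorithm draws a table within total variation distance $\varepsilon$ of uniform. Both have depth $\log^{O(1)}(L/\varepsilon)$ and quasi-polynomial work $2^{O(\log^3(L/\varepsilon))}$. The proof shows that, outside logarithmically many of the largest rows and columns, the entries can be assembled from packets of very few sizes.

## 1 Introduction

A contingency table is a nonnegative integer matrix whose row and column sums, called margins, are given. Exact counting of such tables is #P-complete already for two rows [12].

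Polynomial time approximation schemes were found for large margins [12], for two rows [11], and for a constant number of rows [8, 10, 13]. A quasi-polynomial randomized scheme was found for smooth margins [3]. In 2026, two preprints of OpenAI gave a fully polynomial randomized approximation scheme (fpras) and an exact sampler for all margins [17, 18]. See also Chen and Liu [7]. These general algorithms are sequential.

Kijima and Matsui [15] reduced counting to sampling along a sequence of instances fixed in advance, and pointed out that their reduction can therefore be run in parallel. This leaves the parallel time of the sampler itself. General parallel reductions between counting and sampling [1, 14] likewise need a fast parallel algorithm for one of the two problems. We give such algorithms for both. Depth means parallel time, work means the number of bit operations, and logarithms are to base 2.

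**Theorem 1** *Let $m,n\ge2$, and let $\boldsymbol r\in\mathbb Z^m$ and $\boldsymbol s\in\mathbb Z^n$ be positive vectors with common sum $N$, written in binary. Let $T$ be the number of tables with these margins, $L=m+n+\lceil\log N\rceil$, and $0<\varepsilon<1$.*

*(a) A deterministic algorithm computes $V$ with $(1-\varepsilon)T\le V\le(1+\varepsilon)T$.*

*(b) A randomized algorithm outputs a table whose distribution is within total variation distance $\varepsilon$ of the uniform one.*

*Both have worst-case depth $\log^{O(1)}(L/\varepsilon)$ and work $2^{O(\log^3(L/\varepsilon))}$.*

Thus approximate counting is in quasi-NC and approximate sampling is in quasi-RNC. By the simulation of depth by space [4], approximate counting is also possible in deterministic polylogarithmic space. We know of no earlier algorithm for either problem that has polylogarithmic depth and subexponential work for all margins. We do not obtain polynomial work, and we do not improve the sequential running times of [17, 18].

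The fpras of [17] also allows upper bounds on the cells. With such bounds, the existence of a table is a network flow problem with binary capacities, which is P-complete [16]. So Theorem 1 cannot extend to that setting unless all of P lies in polylogarithmic space.

The special property of unrestricted tables that we use comes from [15]: larger rows and columns have stochastically larger entries. We split each entry into packets, as a permutation splits into cycles. Once the number of packets of each size is fixed, the packets choose their rows and their columns separately. Our main step shows that logarithmically many sizes in each dyadic range suffice, because the largest rows and columns smooth out the difference.

The same cycle decomposition appears in the Burnside process for tables [9], and Barvinok [2] used a different low-rank approximation to count tables. Our replacement argument is an interpolation in the manner of Lindeberg. Rounding followed by dynamic programming is used in [10, 13], and sampling a path by repeated halving is used in [19].

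Section 2 describes the algorithms. Section 3 bounds the growth of the number of tables. Section 4 proves the replacement theorem, Section 5 proves Theorem 1, and Section 6 concludes.

## 2 Approximate counting and sampling algorithms

For an integer vector $b=(\boldsymbol r,\boldsymbol s)$, let $\Sigma_b$ be the possibly empty set of tables with margins $b$, and let $T(b)=|\Sigma_b|$. For an integer matrix $G$, we write $b+G$ for $b$ plus the margins of $G$. If $G\ge0$, then
$$T(b-G)=|\{X\in\Sigma_b\mid X\ge G\}|\le T(b). \tag{1}$$
We write $E_e$ for the unit matrix of a cell $e$, and $|\cdot|$ for the sum of the entries of a nonnegative vector or matrix. The *split* $y(X)\in\mathbb Z^n$ of a matrix $X$ is the sum of its odd-numbered rows. Let $T(b;y)$ count the tables in $\Sigma_b$ with split $y$.

From now on $b$ denotes the input, sorted so that $r_1\ge\dots\ge r_m$ and $s_1\ge\dots\ge s_n$. Let $K$ be the least power of two with $K\ge\max\{256,\,10\log(L/\varepsilon)\}$, and put
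$$F=2K,\qquad P=2^{80},\qquad \delta=2^{-K/2},\qquad \eta=2^{-20K}.$$
In particular $L\le2^{K/10}$. A *line* is a row or a column, and a *bulk line* is one whose index exceeds $F$. A *bulk cell* lies in two bulk lines. All other cells are *frame cells*.

We call $\Lambda=PK$ a *cutoff*. If bulk cells exist, every power of two $\Lambda$ with $PK<\Lambda\le2\min\{r_F,s_F\}$ is also a cutoff. The algorithm tries all cutoffs. We fix one for the following definitions.

**Packets.** A *configuration* puts a nonnegative integer in each frame cell, and $\nu_{ek}\ge0$ *packets* of size $k$ in each bulk cell $e$, for $1\le k<\Lambda$. Its matrix has the entry $\sum_kk\nu_{ek}$ in the bulk cell $e$. Given numbers $w_k\ge0$, its weight is
$$\prod_{e,k}w_k^{\nu_{ek}}/\nu_{ek}!.$$
Let $Z_w(b')$ be the total weight of the configurations with margins $b'$, and let $Z_w(b';y)$ be the part with split $y$.

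For $k<\Lambda$, round $k$ up to a multiple $\bar k$ of $2^{\max\{0,\lfloor\log k\rfloor-K\}}$, and put $\omega_k=1/\bar k$. Then $1-2^{-K}\le k\omega_k\le1$. Put $\omega_k=0$ for $k\ge\Lambda$.

A uniform permutation of $t$ elements has $\nu_k$ cycles of each length $k$ with probability $\prod_k(k^{\nu_k}\nu_k!)^{-1}$. Hence the total $\omega$-weight of the ways to fill one cell with the value $t$ is the expectation of $\prod_k(k\omega_k)^{\nu_k}$. It is at most 1. If $t<\Lambda$ and $t\le N$, it is at least $1-L2^{-K}$, since the expected number of cycles is at most $1+\ln N\le L$. Therefore
$$Z_\omega(b';y)\le T(b';y)\quad\text{for all }b',y, \tag{2}$$
$$Z_\omega(b)\ge\bigl(1-mnL2^{-K}-\Pr[\text{some bulk entry is at least }\Lambda]\bigr)T(b). \tag{3}$$
Here and below, $\Pr$ refers to a uniform table $X\in\Sigma_b$.

For each power of two $a$ with $PK\le a<\Lambda$, cut $\{a,\dots,2a-1\}$ into $P$ *blocks* of $h=a/P\ge K$ consecutive integers.

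**Lemma 2** *For each block $I$ there are rational numbers $w_k\ge0$ $(k\in I)$, at most $K$ of them nonzero, such that*
$$\sum_{k\in I}w_kp(k)=\sum_{k\in I}\omega_kp(k)\quad\text{for every polynomial }p\text{ of degree less than }K. \tag{4}$$
*They have $2^{O(K)}$ bits and can be found in depth $K^{O(1)}$ with work $2^{O(K^2)}$.*

**Proof:** Let $k_0=\min I$ and $g=\min\{h,64K^4\}$. Consider the grid $\{k_0+th/g\mid 0\le t<g\}\subseteq I$. We first show that (4) has a nonnegative solution supported on the grid. This is clear if $g=h$. Otherwise, by Farkas' lemma, it suffices to prove $\sum_I\omega_kp(k)\ge0$ whenever $p$ is nonnegative on the grid.

Let $M>0$ be the maximum of $|p|$ on $[k_0,k_0+h]$. Markov's inequality for polynomials gives $|p'|\le2K^2M/h$ there. So $p\ge-M/(32K^2)$ on the whole interval, and $p$ takes the value $+M$. It follows that $p\ge M/2$ on a subinterval of length $h/(4K^2)$, which contains at least $h/(8K^2)$ points of $I$. The values of $\omega$ on $I$ differ by a factor of at most 2, so
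$$\sum_I\omega_kp(k)\ge\Bigl(\frac{h}{8K^2}\cdot\frac M2-2h\cdot\frac{M}{32K^2}\Bigr)\min_I\omega=0.$$

By Carathéodory's theorem, $K$ grid points suffice. We solve the Vandermonde system for every $K$-subset of the grid and take the first nonnegative solution. The right-hand sides are computed from the formulas for sums of powers, since $\omega$ is constant on each of at most $2^K+1$ pieces of $I$. $\square$

From now on $w$ denotes these weights, with $w_k=\omega_k$ for $k<PK$. We say that a size $k$ is *used* if $w_k>0$. Each dyadic range has at most $PK$ used sizes, and there are at most $2^K$ in all. Moreover,
$$\kappa:=mn\sum_kw_k=mn\sum_k\omega_k\le mn(1+\ln\Lambda)\le2^K. \tag{5}$$

**Rounding.** Call a line *inner* if it is neither row 1 nor column 1. The *items* of a configuration are its packets and its frame entries outside row 1 and column 1. The size of a frame item is its value.

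A system of items extends uniquely to an integer matrix with margins $b'=(\boldsymbol r',\boldsymbol s')$ of total $N'$. Writing $x$ for item sizes, this matrix is nonnegative exactly when
$$\sum_{x\text{ in }v}x\le b'_v\quad(v\text{ inner}),\qquad \sum_{\text{all }x}x\ge\theta(b'):=N'-r'_1-s'_1. \tag{6}$$
The slacks in (6) are the entries of the first row and column.

Put $b_0=\min\{r_1,s_1\}$. For each inner line $v$, and for $v=0$, let the *unit* $u_v$ be the largest power of two not exceeding $\max\{1,2^{-6K}b_v\}$. Put
$$\alpha_v=2^{4K}(u_v-1)\le2^{-2K}b_v.$$
Let $A$ be the matrix with $\alpha_v$ in the cell where the inner line $v$ meets the first row or column, with $\alpha_0$ in the cell $(1,1)$, and with zeros elsewhere.

We define $Y(b')$ as the total $w$-weight of the systems of items that have at most $B=2^{2K}$ packets of each used size, have no other packets, and satisfy
$$u_v\sum_{x\text{ in }v}\lfloor x/u_v\rfloor\le b'_v\quad(v\text{ inner}),\qquad u_0\sum_{\text{all }x}\lfloor x/u_0\rfloor\ge\theta(b')-\alpha_0. \tag{7}$$
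Let $Y(b';y)$ be the part for which the extended matrix has split $y$. We call nonnegative margins $b'$ *moderate* if $N'\le2^KN$ and $b'_v\le2^Kb_v$ for all inner lines $v$.

**Lemma 3** *For moderate $b'$, we have $Y(b')\ge Z_w(b')-2^{-K}$ and*
$$Y(b';y)\le Z_w(b'+A;\,y+y(A))\quad\text{for all }y.$$

**Proof:** A system obeying the bound $B$ has at most $2^{4K}$ items. So rounding lowers each sum in (6) by at most the corresponding $\alpha_v$. For such systems, (6) implies (7). Also, (7) implies that the extended matrix becomes nonnegative after adding $A$, which proves the second inequality.

The frame can be filled in at most $(N'+1)^{mn}$ ways. By (5), the arrangements of $t$ packets have total weight at most $\kappa^t/t!$. Hence the configurations violating the bound $B$ have weight at most
$$(N'+1)^{mn}\sum_{t>B}\kappa^t/t!\le2^{2^K}2^{-B}\le2^{-K}.\qquad\square$$

**Lemma 4** *For moderate $b'$, the number $Y(b')$ can be computed exactly in depth $K^{O(1)}$ with work $2^{O(K^3)}$. If $Y(b')>0$, the same resources suffice to draw a system with probability proportional to its weight, up to total variation distance $2^{-K}$.*

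**Proof:** Suppose there are $\nu$ packets of size $k$, with $p_i$ in row $i$ and $q_j$ in column $j$. Counting the bijections between their row labels and their column labels shows that these arrangements have total weight
$$w_k^\nu\,\nu!\Big/\Bigl(\prod_ip_i!\prod_jq_j!\Bigr). \tag{8}$$
A packet of size $k<u_v$ contributes nothing to the constraint of $v$ in (7). On the other hand, every item in $v$ has size less than $b'_v+u_v\le2^{8K}u_v$.

For an item of size $x$, let $u$ be the smaller unit of its two lines. Then $u$ divides both units and also $u_0$. So (7) depends on a frame item only through $\lfloor x/u\rfloor<2^{8K}$. To choose a frame item will mean to choose this quotient, with weight $u$.

We build a system by steps of three kinds.

1. First we choose, one at a time, the frame items that lie in no bulk line.
2. Then we visit the bulk lines in nondecreasing order of their units. At the line $v$ we choose its frame items. For each used size $k\in[u_v,2^{8K}u_v)$ we also choose the number $t$ of packets of size $k$ in $v$, with weight $1/t!$. We check the constraint of $v$.
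3. Each used size $k$ is *closed* after all bulk lines with $u_v\le k$ and before the others. Suppose that $p$ packets of size $k$ have been given to rows and $q$ to columns, and that $m_k$ bulk rows and $n_k$ bulk columns have unit greater than $k$. We choose $\nu$ with $\max\{p,q\}\le\nu\le B$, with weight
$$w_k^\nu\,\nu!\;\frac{m_k^{\nu-p}}{(\nu-p)!}\;\frac{n_k^{\nu-q}}{(\nu-q)!}\qquad(0^0=1).$$

The remaining constraints of (7) are checked at the end. By (8) and the multinomial theorem, the total weight of the accepted sequences of choices is $Y(b')$.

Between steps we remember the partial sums of quotients for the at most $2F$ inner lines outside the bulk, and for the last constraint of (7). Closing $k$ adds $\nu\lfloor k/u_0\rfloor$ to the latter sum. We also remember the pair $(p,q)$ for each size not yet closed. If the last visited line has unit $u$, this pair can be nonzero only for $u\le k<2^{8K}u$, hence for at most $8PK^2$ sizes. Each counter has $O(K)$ bits. So the state has $O(K^3)$ bits, and so does the choice made in one step.

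Thus $Y(b')$ is an entry of a product of $2^{O(K)}$ explicit nonnegative matrices of order $2^{O(K^3)}$. Each matrix has a common denominator, and all integers involved have $2^{O(K)}$ bits. Multiplying along a balanced binary tree gives the stated depth and work.

To sample, descend the tree and draw each middle state given its two end states. Then draw the choices of all steps in parallel. Complete the frame items by uniform remainders. For each size $k$, give the remaining $\nu-p$ and $\nu-q$ packets independent uniform labels among the $m_k$ rows and the $n_k$ columns. Finally match row labels with column labels by a uniform bijection, obtained by sorting random keys. There are $2^{O(K)}$ random choices, and fair bits simulate them with total error at most $2^{-K}$. $\square$

**Choice of the cutoff.** A cutoff that is too small loses tables, while one that is too large may overestimate their number. We guard against the latter by a penalty.

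For $\Lambda>PK$ and $z\in\mathbb Z_+^F$, let $D_z$ be the matrix with $z_l\Lambda/F$ in the cell $(l,l)$ for $l\le F$, and zeros elsewhere. Define
$$S_\Lambda=1+\max_{|z|\le2^K}2^{-18|z|}\,Y(b+A+D_z).$$
These margins are moderate, because $|A|\le N$ and $\Lambda/F\le\min\{r_F,s_F\}/K$. For $\Lambda=PK$ we have $w=\omega$, and we put $S_\Lambda=0$. The algorithms are given in Fig. 1.

```
COUNT(b)
Step 1.  for all cutoffs Λ in parallel
           compute w, Y(b) and S_Λ, and set V_Λ = Y(b) − 4ηS_Λ
Step 2.  return V = max V_Λ and a cutoff attaining it

SAMPLE(b)
Step 1.  set aside the zero columns and sort the margins
         if one row or one column is left, return the unique table
Step 2.  with the cutoff returned by COUNT(b), draw a system by Lemma 4
         let y be the split of its extended matrix
         unless 0 ≤ y ≤ s, return the north-west corner table
Step 3.  run SAMPLE(odd row sums, y) and SAMPLE(even row sums, s − y)
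           in parallel, and interleave the rows of the two results
```
**Fig. 1.** The counting and sampling algorithms. All recursive calls keep the original $L$ and $K$, and restore the order of the lines on return.

## 3 Properties of the number of contingency tables

For a cutoff $\Lambda>PK$ and a nonnegative function $f$ of the margins, define
$$\|f\|_{b'}=\sup_{z\in\mathbb Z_+^F}2^{-18|z|}f(b'+D_z).$$
We need a cutoff with two opposite properties. It must be large enough that bulk entries rarely reach it, and small enough that $T(b+D_z)$ grows slowly with $z$.

**Theorem 5** *(a) $T(b+2A)\le(1+2^{-K})T(b)$.*

*(b) There is a cutoff $\Lambda^*$ such that $\Pr[X_e\ge\Lambda^*]\le2^{-K}$ for every bulk cell $e$ and, if $\Lambda^*>PK$, then for this cutoff*
$$\|T\|_{b+2A}\le2^{18K+1}T(b).$$

The proof takes the rest of this section. The first two lemmas are known.

**Lemma 6** *In a finite acyclic network, let $\Phi(c)$ be the number of nonnegative integer flows with supply vector $c$. If $c_t$ is obtained from $c$ by adding $t$ at one vertex and subtracting $t$ at another, then $\Phi(c_t)$ is a log-concave sequence without internal zeros.*

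**Proof:** For $t$ in any bounded range and $M$ large, these numbers are coefficients of
$$\prod_{\text{arcs }uv}\ \sum_{k=0}^Mx_u^kx_v^{M-k}.$$
We use three facts from the theory of Brändén and Huh [5], in the form given in [6, Propositions 4.2 and 4.6, Lemma 4.7]. A homogeneous bivariate polynomial with nonnegative coefficients is denormalized Lorentzian exactly when its coefficients are log-concave without internal zeros. Products of denormalized Lorentzian polynomials are denormalized Lorentzian. So is the coefficient of any power of one variable in such a polynomial. Fixing the exponents of all but two variables proves the lemma. $\square$

**Lemma 7** (Kijima and Matsui) *If $i\le i'$ and $j\le j'$, then $\Pr[X_{ij}\ge t]\ge\Pr[X_{i'j'}\ge t]$ for every integer $t\ge0$. In particular,*
$$\Pr\bigl[X_{1j}\ge\lceil s_j/m\rceil\bigr]\ge1/m,\qquad \Pr\bigl[X_{i1}\ge\lceil r_i/n\rceil\bigr]\ge1/n.$$

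**Proof:** Bringing two row sums closer together, with their total fixed, does not decrease the number of tables [15, Lemma 3]. This also follows from Lemma 6 and symmetry. Since $|(r_i-t)-r_{i'}|\le r_i-(r_{i'}-t)$, we get $T(b-tE_{ij})\ge T(b-tE_{i'j})$. The same holds for columns, and (1) gives the first claim. The others follow because some entry of each line is at least its average. $\square$

Next we turn lower bounds for tail probabilities into upper bounds for growth.

**Lemma 8** *Let $T(b')>0$, let $\gamma\ge0$, and let $G$ be a nonnegative integer matrix. Suppose that for each cell $e$ with $G_e>0$ there is a positive integer $M_e$ with $T(b'-M_eE_e)\ge2^{-\gamma}T(b')$. Then*
$$\log\frac{T(b'+G)}{T(b')}\le\gamma\Bigl(\exp\Bigl(\sum_eG_e/M_e\Bigr)-1\Bigr).$$

**Proof:** Add the cells of $G$ one at a time. Let $G'$ be the part added before $e$, and put
$$f(t)=\log\bigl(T(b'+G'+tE_e)/T(b')\bigr).$$
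By (1), $f(-M_e)\ge-\gamma$. By Lemma 6, $f$ is concave for $t\ge-M_e$. Hence
$$f(G_e)+\gamma\le(1+G_e/M_e)\bigl(f(0)+\gamma\bigr).$$
Applying these inequalities in turn proves the lemma. $\square$

The bound of Lemma 8 is weak when $G$ is large. A second use of log-concavity makes it linear. The *corner* consists of the cells $(i,j)$ with $i,j\le F$.

**Lemma 9** *Let $m,n\ge F$, let $T(b')>0$, and let $M$ be a positive integer with $T(b'-ME_e)\ge2^{-F}T(b')$ for all cells $e$ of the corner. Then every nonnegative integer matrix $D$ supported on the corner satisfies*
$$T(b'+D)\le2^{9F(1+|D|/M)}\,T(b').$$

**Proof:** Define
$$H(t)=\sum T\bigl(b'+(\boldsymbol p,\boldsymbol q)\bigr),$$
where the sum is over nonnegative integer vectors $\boldsymbol p,\boldsymbol q$ supported on the first $F$ coordinates with $|\boldsymbol p|=|\boldsymbol q|=t$. It has $\beta_t^2$ terms, where $\beta_t=\binom{t+F-1}{F-1}$.

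Add to the bipartite network of the table a source joined to the first $F$ rows and a sink joined to the first $F$ columns. Then $H(t)$ counts the flows with supply $t$ at the source and demand $t$ at the sink. So $H$ is log-concave by Lemma 6.

Each $(\boldsymbol p,\boldsymbol q)$ is the vector of margins of a nonnegative integer matrix of total $t$ in the corner. By (1), each term of $H(M)$ is at least $T(b')$. By Lemma 8 and $\mathrm e^2-1<7$, each term of $H(2M)$ is at most $2^{7F}T(b')$. Since $\beta_{2M}\le2^F\beta_M$,
$$H(M)\ge\beta_M^2T(b'),\qquad H(2M)\le2^{9F}\beta_M^2T(b').$$
Log-concavity now gives
$$H(2M+|D|)\le H(2M)\Bigl(\frac{H(2M)}{H(M)}\Bigr)^{|D|/M}\le2^{9F(1+|D|/M)}\beta_M^2T(b').$$
In $\beta_{2M}^2\ge\beta_M^2$ terms of the left-hand side, $(\boldsymbol p,\boldsymbol q)$ is coordinatewise at least the vector of margins of $D$. By (1), each such term is at least $T(b'+D)$. $\square$

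**Proof of Theorem 5:** (a) Apply Lemma 8 to $G=2A$, with $\gamma=\log L$ and with the thresholds of Lemma 7 as the numbers $M_e$. We have $A_e\le2^{-2K}LM_e$, and at most $L$ cells are involved. Hence
$$\log\bigl(T(b+2A)/T(b)\bigr)\le4L^32^{-2K}\le2^{-K}.$$
Now use $2^x\le1+x$ for $0\le x\le1$.

(b) If there are no bulk cells, take $\Lambda^*=PK$. Otherwise let $\Lambda^*$ be the least cutoff with $\Pr[X_{FF}\ge\Lambda^*]\le2^{-K}$. It exists because the largest cutoff exceeds $\min\{r_F,s_F\}$. Lemma 7 gives the bound for bulk cells.

Suppose $\Lambda^*>PK$, and put $M=\Lambda^*/2$. By minimality, Lemma 7, (1) and part (a), every corner cell $e$ satisfies
$$T(b+2A-ME_e)\ge T(b-ME_e)\ge2^{-K}T(b)\ge2^{-F}T(b+2A).$$
Since $|D_z|=2M|z|/F$, Lemma 9 yields
$$T(b+2A+D_z)\le2^{18K+18|z|}\,T(b+2A)\le2^{18K+1+18|z|}\,T(b).\qquad\square$$

## 4 Replacing the weights

In this section $\Lambda>PK$ is any cutoff, and $b'$ is any integer vector of margins.

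**Theorem 10** *We have $\|Z_w\|_{b'}\le2\|Z_\omega\|_{b'}$ and*
$$\sum_y\bigl|Z_w(b';y)-Z_\omega(b';y)\bigr|\le2\eta\min\{\|Z_w\|_{b'},\|Z_\omega\|_{b'}\}.$$

For $0\le\tau\le1$, write $Z_\tau$ for the sums defined by the nonnegative weights $(1-\tau)\omega+\tau w$. We first bound their derivative.

**Lemma 11** *For all $b'$ and $\tau$,*
$$\sum_y\Bigl|\frac{d}{d\tau}Z_\tau(b';y)\Bigr|\le2^{-74K}\max_{|z|\le3K}Z_\tau(b'+D_z).$$

**Proof:** Differentiating the weight of a configuration removes one packet. Hence
$$\frac{d}{d\tau}Z_\tau(b';y)=\sum_{e\text{ bulk}}\ \sum_{I}\ \sum_{k\in I}(w_k-\omega_k)\,Z_\tau\bigl(b'-kE_e;\,y-k\,y(E_e)\bigr). \tag{9}$$
Fix a bulk cell $e=(i,j)$ and a block $I\subseteq[a,2a)$ of length $h=a/P$. Put $\omega(I)=\sum_{k\in I}\omega_k$.

*1. Grouping the configurations.* Let $J$ be the set of the $K$ indices $l\le F$ that have the same parity as $i$. For $l\in J$, put
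$$Q_l=E_{il}+E_{lj}-E_{ll}.$$
These matrices have disjoint supports in the frame. Each has the same margins and the same split as $E_e$.

Call a configuration $\sigma$ *reduced* if $\min\{\sigma_{il},\sigma_{lj}\}=0$ for all $l\in J$. Every configuration $X$ is uniquely of the form
$$X=\sigma+\sum_{l\in J}\mu_lQ_l,\qquad \sigma\text{ reduced},\quad 0\le\mu_l\le\sigma_{ll},$$
namely with $\mu_l=\min\{X_{il},X_{lj}\}$. The configurations $X$ and $\sigma$ have the same packets, and therefore the same weight $W(\sigma)$.

If $X$ has margins $b'-kE_e$, then $\sigma$ has margins $b'-tE_e$ with $t=k+|\mu|$, and $y(X+kE_e)=y(\sigma+tE_e)$. So a reduced $\sigma$ with margins $b'-tE_e$ contributes to (9) for only one value of $y$. Its contribution is
$$W(\sigma)\sum_{k\in I}(w_k-\omega_k)f_\sigma(k),$$
where $f_\sigma(k)$ counts the vectors $\mu$ with $0\le\mu_l\le\sigma_{ll}$ and $|\mu|=t-k$.

*2. Cancellation.* Put $C(x)=\binom{x+K-1}{K-1}$ for $x\ge0$, and $C(x)=0$ for $x<0$. By inclusion and exclusion,
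$$f_\sigma(k)=\sum_{U\subseteq J}(-1)^{|U|}C(t_U-k),\qquad t_U=t-\sum_{l\in U}(\sigma_{ll}+1).$$
If $t_U\notin I$, then on $I$ the function $C(t_U-k)$ is zero or a polynomial of degree $K-1$. By (4), that term cancels. If $t_U\in I$, then its sums against $w$ and against $\omega$ both lie between $0$ and $\omega(I)C(h)$.

Thus the absolute contributions of $e$ and $I$ to (9), summed over $y$, total at most
$$\omega(I)\,C(h)\sum_{U\subseteq J}\ \sum_{\sigma:\,t_U\in I}W(\sigma). \tag{10}$$

*3. The terms that do not cancel.* Fix $U$ and one index $l_0\in J$, and put $d=a/K$. Define $z$ by $z_{l_0}=F$, $z_l=1$ for the other $l\in J$, and $z_l=0$ outside $J$. Then $|z|\le3K$.

Let $\sigma$ satisfy $t_U\in I$. Choose any $\xi_l\in\{0,\dots,d-1\}$ for $l\in J\setminus\{l_0\}$, and define $\xi_{l_0}$ by $\sum_l\xi_l=t_U$. Since $a\le t_U<2a$, we have $0\le\xi_{l_0}<2a$. Put $\mu_l=\xi_l+\sigma_{ll}+1$ for $l\in U$, and $\mu_l=\xi_l$ for the other $l\in J$. Then $|\mu|=t$, so
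$$X=\sigma+\sum_{l\in J}\mu_lQ_l+D_z$$
has margins $b'+D_z$.

For $l\in J$ we have $X_{ll}\ge z_l\Lambda/F-\xi_l-1\ge0$, because $d\le\Lambda/F$ and $2a\le\Lambda$. Hence $X$ is a configuration of weight $W(\sigma)$. It determines $\mu_l=\min\{X_{il},X_{lj}\}$, then $\sigma$, and then $\xi$. Each $\sigma$ has $d^{K-1}$ choices of $\xi$, so
$$\sum_{\sigma:\,t_U\in I}W(\sigma)\le d^{-(K-1)}Z_\tau(b'+D_z).$$

Since $h\ge K$ and $d=Ph/K$,
$$2^K\frac{C(h)}{d^{K-1}}\le2^K\Bigl(\frac{2\mathrm eh}{(K-1)d}\Bigr)^{K-1}\le2\Bigl(\frac{12}{P}\Bigr)^{K-1}\le2^{-75K}.$$
So (10) is at most $2^{-75K}\omega(I)Z_\tau(b'+D_z)$. Summing over $e$ and $I$ and using (5) proves the lemma. $\square$

**Proof of Theorem 10:** Let $M=\sup_\tau\|Z_\tau\|_{b'}$. For margins $b''$ of total $N''\ge0$, the count used in Lemma 3 gives
$$Z_\tau(b'')\le(N''+1)^{mn}\mathrm e^{\kappa}\le\bigl(\mathrm e\Lambda(N''+1)\bigr)^{mn}. \tag{11}$$
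Hence $M$ is finite. Lemma 11, applied at $b'+D_z$, gives
$$\sum_y\Bigl|\frac{d}{d\tau}Z_\tau(b'+D_z;y)\Bigr|\le2^{-74K}\,2^{18(|z|+3K)}M=\eta\,2^{18|z|}M. \tag{12}$$
Integrating, we get $\|Z_\tau\|_{b'}\le\|Z_{\tau'}\|_{b'}+\eta M$ for all $\tau,\tau'$. Since $\eta\le1/2$, it follows that $M\le2\|Z_{\tau'}\|_{b'}$ for every $\tau'$. This gives the first claim. Integrating (12) with $z=0$ gives the second. $\square$

## 5 Bounding the error

We now prove Theorem 1. Write $T=T(b)\ge1$. For every cutoff $\Lambda>PK$,
$$\|Z_w\|_{b+A}\le S_\Lambda\le1+\|Z_w\|_{b+2A}. \tag{13}$$
Lemma 3 gives the right inequality. It also gives the left one for the terms with $|z|\le2^K$. For $|z|>2^K$, the bound (11) and $\Lambda\le2N$ give
$$Z_w(b+A+D_z)\le(11N^2|z|)^{mn}\le2^{|z|},$$
so these terms of the norm are at most 1.

**Lemma 12** *Every cutoff satisfies*
$$\sum_y\bigl(Y(b;y)-T(b;y)\bigr)_+\le\delta T+2\eta S_\Lambda,$$
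*and hence $V_\Lambda\le(1+\delta)T-2\eta S_\Lambda$. The cutoff of Theorem 5 satisfies $V_{\Lambda^*}\ge(1-2\delta)T$.*

**Proof:** Put $y'=y+y(A)$. By Lemma 3 and (2),
$$Y(b;y)-T(b;y)\le\bigl(T(b+A;y')-T(b;y)\bigr)+\bigl|Z_w(b+A;y')-Z_\omega(b+A;y')\bigr|.$$
The first difference is nonnegative, since adding $A$ is an injection. By (1) and Theorem 5(a), its sum over $y$ is at most $2^{-K}T$. The second difference vanishes if $\Lambda=PK$. Otherwise its sum is at most $2\eta S_\Lambda$, by Theorem 10 and (13). This proves the first claim.

Now take $\Lambda=\Lambda^*$. By (3) and Theorem 5(b),
$$Z_\omega(b)\ge(1-2L^32^{-K})T\ge(1-\delta)T.$$
If $\Lambda^*=PK$, then $w=\omega$ and $S_{\Lambda^*}=0$, and Lemma 3 finishes the proof.

Otherwise (1), (2) and Theorem 5(b) show that both $\|Z_\omega\|_b$ and $\|Z_\omega\|_{b+2A}$ are at most $2^{18K+1}T$. Theorem 10 and (13) then give
$$Z_w(b)\ge Z_\omega(b)-2^{2-2K}T,\qquad S_{\Lambda^*}\le2^{18K+3}T.$$
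Together with Lemma 3, these yield
$$V_{\Lambda^*}\ge\bigl(1-\delta-2^{2-2K}-2^{-K}-2^{5-2K}\bigr)T\ge(1-2\delta)T.\qquad\square$$

**Proof of Theorem 1:** (a) Let $\Lambda$ be the cutoff returned by COUNT. Lemma 12 gives
$$(1-2\delta)T\le V\le(1+\delta)T-2\eta S_\Lambda. \tag{14}$$
Since $\delta\le(\varepsilon/L)^5$, the output has the required accuracy.

There are $O(L)$ cutoffs. Each needs $2^{O(K)}$ applications of Lemma 2, done in parallel, followed by $2^{O(K^2)}$ applications of Lemma 4, also done in parallel. So the depth is $K^{O(1)}$ and the work is $2^{O(K^3)}$, where $K=O(\log(L/\varepsilon))$.

(b) By (14), the returned cutoff satisfies $2\eta S_\Lambda\le3\delta T$ and $Y(b)\ge V\ge(1-2\delta)T$. By Lemma 12, the total variation distance between the split of a weighted system and the split of a uniform table is
$$\sum_y\Bigl(\frac{Y(b;y)}{Y(b)}-\frac{T(b;y)}{T}\Bigr)_+\le\Bigl(1-\frac{Y(b)}{T}\Bigr)_++\frac1T\sum_y\bigl(Y(b;y)-T(b;y)\bigr)_+\le6\delta.$$
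With the error of Lemma 4, Step 2 of SAMPLE has error at most $7\delta$. This also holds in every recursive call, since our estimates use $L$ only as an upper bound for the size of the instance.

Given the split $y$ of a uniform table, its odd rows and its even rows form independent uniform tables with column sums $y$ and $\boldsymbol s-y$. By induction on $m$, the output is therefore within distance $7(m-1)\delta\le\varepsilon$ of uniform.

The output is always a table, and the north-west corner table is computed in parallel from prefix sums of the margins. The recursion has at most $\lceil\log m\rceil$ levels of splitting and at most $m-1$ calls of COUNT. So the depth and work remain $K^{O(1)}$ and $2^{O(K^3)}$. $\square$

## 6 Conclusion and future work

We showed that contingency tables with arbitrary margins written in binary can be approximately counted and almost uniformly sampled in polylogarithmic depth with quasi-polynomial work. The counting algorithm is deterministic. We made no attempt to optimize the constants, and the algorithms are not practical as they stand.

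Whether the work can be made polynomial remains open. A positive answer would place the two problems in NC and RNC. The main cost in our scheme is the state of $O(K^3)$ bits in Lemma 4, which records the packet counts exactly.
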